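\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ker}{\mathcal{N}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\BL}{\mathcal{BL}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Density Conditions for Synchronous Sampling of\\ Jointly Bandlimited Time-vertex Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synchronous sampling schedule on a graph specifies how often each group of vertices is read at the same instant. We determine which of these rates permit stable reconstruction of a jointly bandlimited continuous-time signal, when each graph frequency occupies a finite union of bounded intervals. The known bounds on the rates of individual vertices are not sufficient. The exact condition consists of one inequality for every subspace of graph signals. Every rate vector satisfying it, including boundary points and irrational rates, is attained by unfiltered point samples. When the total rate equals the joint bandwidth, the sampling operator can be made an isomorphism. The proof rests on a new interpolation theorem for vector polynomials. As applications, we find the least rate of sampling instants on every graph, and show that nested critical sampling of band-pass signals on almost every weighted complete graph is governed by Horn's inequalities for sums of Hermitian matrices.
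\end{abstract}

\section{Introduction}

Data recorded by a sensor network vary over both a graph and time. The time-vertex framework \cite{Grassi,JiTay} analyzes such a time-vertex graph signal (TVGS) with the graph Fourier transform in one variable and the ordinary Fourier transform in the other. The signal is jointly bandlimited (JBL) if the $i$-th graph frequency carries only temporal frequencies in a bounded set $\F_i$. Its joint bandwidth $B$ is the sum of the measures of these sets.

The first sampling schemes for these signals used a product of a vertex set and a time set \cite{Ortiz,JiTay}. Yu \emph{et al.} \cite{Yu} reduced the number of samples of a finite signal to $B$, and Ji \emph{et al.} \cite{Ji} studied the least total rate for continuous low-pass signals. Sheng \emph{et al.} \cite{Sheng} treated general joint spectra. From the multichannel version of Landau's theorem \cite{Landau} due to Venkataramani and Bresler \cite{VB}, they obtained lower bounds on the rate of each subset of vertices. They reached the total rate $B$ by sampling the outputs of ideal band-pass filters. For a given periodic pattern of unfiltered samples, reconstruction can be tested by the rank of aliasing matrices \cite{VB2,LinCheng}, but this test does not say which rates admit a successful pattern.

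Sampling in \cite{Sheng} is synchronous, so several vertices may be read at one instant. The rate of each vertex is then only part of the description of a schedule. The full description gives, for each group $A$ of vertices, the rate $\rho_A$ of the instants at which exactly this group is read. Two schedules with the same vertex rates can behave differently, as Section~\ref{sec:ex} shows on three vertices. The basic question is therefore which vectors $(\rho_A)$ permit stable reconstruction.

We answer this question for continuous TVGS (CTVGS) when each $\F_i$ is a finite union of bounded intervals. Let $V(\xi)$ be the space of graph signals allowed at the temporal frequency $\xi$, and let $\Psi_A$ restrict a graph signal to $A$. The condition is
\begin{equation}\label{eq:main}
\int_\R \dim\big(V(\xi)\cap W\big)\,d\xi\ \le\ \sum_A\rho_A\dim\Psi_AW
\qquad\text{for every subspace }W\subseteq\C^N .
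\end{equation}
The left side is the bandwidth of the signals with values in $W$. The right side is the rate of independent readings of those signals. The earlier bounds come from the coordinate subspaces $W$. Our contributions are as follows.
\begin{itemize}
\item We prove that \eqref{eq:main} is necessary and sufficient for the existence of a stable sampling set with the rates $\rho_A$. No filter, excess rate or arithmetic assumption is needed. At total rate $B$, the set can be chosen without redundancy (Theorem~\ref{thm:main}).
\item We prove that a vector polynomial interpolation problem satisfying the analogous dimension count becomes injective at generic points after multiplication of its size by a factor depending only on the dimension (Theorem~\ref{thm:poly}).
\item We show that the least rate of sampling instants is $\max_i\mu(\F_i)$, and that it can be attained at total rate $B$ (Corollary~\ref{cor:instants}). For band-pass spectra, we identify the rates of nested critical sampling on almost every weighted complete graph with solutions of Horn's problem (Theorem~\ref{thm:horn}).
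\end{itemize}

For one vertex, Theorem~\ref{thm:main} gives the theorem of Kozma and Nitzan \cite{KN} that every finite union of intervals has a Riesz basis of exponentials. Simultaneous versions of that scalar theorem are studied in \cite{PRW,LeeWalnut}. We borrow from \cite{KN} the idea of folding the spectrum and rounding the sampling points for a narrow remainder.

Inequalities of the form \eqref{eq:main} are known as semistability conditions for quiver representations \cite{King} and as finiteness conditions for Brascamp--Lieb inequalities \cite{BCCT}. Splitting along a subspace where equality holds is standard in both subjects. Semistability is known to make certain block matrices invertible when their blocks may be chosen freely \cite{King,DW}. Sampling allows only Vandermonde blocks. Related results for such blocks include subspace designs, which lose an additive term in the dimension count \cite{GK}, and exact statements on generic Reed--Solomon codes \cite{BGM}. Critical sampling tolerates no loss and involves arbitrary subspaces in both time and frequency. This is the case that Theorem~\ref{thm:poly} handles.

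Sections~\ref{sec:models} and~\ref{sec:problem} give the models and the problem. Section~\ref{sec:c} contains the results for CTVGS and the construction. Section~\ref{sec:d} treats discrete sequences, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\section{Models}\label{sec:models}

\subsection{Continuous time-vertex graph signals}

Let $\mathcal G$ be a weighted undirected graph on $\mathcal V=\{1,\dots,N\}$. Let $\uu_1,\dots,\uu_N$ be an orthonormal eigenbasis of its Laplacian, ordered by increasing eigenvalue, and let $\mathbf U$ have these columns. We write $\e(t)=\exp(2\pi\sqrt{-1}\,t)$ and use the Fourier transform $\hat f(\xi)=\int f(t)\e(-\xi t)\,dt$. Lebesgue measure is denoted by $\mu$.

Fix sets $\F_1,\dots,\F_N\subset\R$, each a finite union of bounded intervals or empty. Put
\[
\mathcal I_\xi=\{i:\xi\in\F_i\},\qquad V(\xi)=\spn\{\uu_i:i\in\mathcal I_\xi\}.
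\]
The space of JBL CTVGS is
\[
\BL=\{\X\in L^2(\R;\C^N):\hat\X(\xi)\in V(\xi)\text{ for almost every }\xi\}.
\]
Its joint bandwidth is $B=\sum_i\mu(\F_i)$, which we assume positive. We let $B_{\mathcal G}$ be the number of $i$ with $\mu(\F_i)>0$.

Theorem~\ref{thm:main} uses only that $V$ is a subspace-valued step function that vanishes outside a bounded interval, with $B=\int\dim V(\xi)\,d\xi$. It therefore also applies to directed graphs with a diagonalizable shift.

\subsection{Discrete time-vertex graph sequences}

A JBL discrete TVGS (DTVGS) with clock period $T_s$ is a sequence $(\X(nT_s))_{n\in\Z}$ with $\X\in\BL$. If all $\F_i$ lie in one interval of length $1/T_s$, the norm of this sequence is $T_s^{-1/2}\|\X\|$.

\section{Problem Formulation}\label{sec:problem}

Consider a set $\Sa\subset\mathcal V\times\R$. For nonempty $A\subseteq\mathcal V$, let $\Lambda_A$ be the set of instants $t$ such that $\{v:(v,t)\in\Sa\}=A$. We call $\Sa$ a \emph{sampling set} if the number of its points in a time interval of length one is bounded and the limits
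\[
\rho_A=\lim_{R\to\infty}\frac{|\Lambda_A\cap[-R,R]|}{2R}
\]
exist. The vector $\rho=(\rho_A)$ is its \emph{profile}. The rate of vertex $v$ is $\lambda_v=\sum_{A\ni v}\rho_A$, the rate of instants is $\sum_A\rho_A$, and the total rate is $\sum_A|A|\rho_A$. Unlike \cite{Sheng}, we do not divide rates by $N$.

\begin{definition}
A sampling set is \emph{stable} if there is $c>0$ such that
\[
c\|\X\|^2\le\sum_{(v,t)\in\Sa}|\X(v,t)|^2\qquad\text{for all }\X\in\BL .
\]
It is \emph{critical} if it is stable and its total rate is $B$.
\end{definition}

The reverse inequality is automatic. More generally, let $f$ have spectrum in a fixed bounded interval, let $(t_n)$ have at most $C$ points in each unit interval, and let $|t_n'-t_n|\le\eta\le1$. The Plancherel--P\'olya and Bernstein inequalities \cite{Young} give
\begin{equation}\label{eq:PP}
\sum_n|f(t_n)|^2\le C'\|f\|^2,\qquad
\sum_n|f(t_n')-f(t_n)|^2\le C'\eta^2\|f\|^2,
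\end{equation}
where $C'$ depends only on $C$ and the interval.

Our goal is to find all profiles of stable sampling sets.

\section{Critical Sampling and Reconstruction of CTVGS}\label{sec:c}

\subsection{Critical sampling of CTVGS}

\begin{theorem}\label{thm:main}
A vector $\rho\ge0$ is the profile of a stable sampling set for $\BL$ if and only if \eqref{eq:main} holds. In that case the set can be chosen with the following properties.
\begin{enumerate}
\item[(i)] Its instants lie in $T_s\Z$, for any sufficiently small prescribed $T_s>0$.
\item[(ii)] $|\Lambda_A\cap I|=\rho_A\mu(I)+O(1)$ uniformly over bounded intervals $I$, and $\Lambda_A$ is empty when $\rho_A=0$.
\item[(iii)] If $\sum_A|A|\rho_A=B$, the map $\X\mapsto\X|_\Sa$ is an isomorphism from $\BL$ onto $\ell^2(\Sa)$.
\end{enumerate}
\end{theorem}

Only finitely many of the inequalities \eqref{eq:main} are distinct, so the feasible profiles form a polyhedron. Sufficiency is proved in Section~\ref{sec:scheme}. Necessity follows from a Landau-type trace estimate in the style of \cite{NO}.

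\begin{proof}[Proof of necessity]
Let $P$ be the orthogonal projection onto the signals of $\BL$ with values in $W$. Their samples at $t\in\Lambda_A$ lie in $\Psi_AW$. Taking coordinates in an orthonormal basis of $\Psi_AW$ gives a frame $(k_\alpha)$ for the range of $P$, with $\dim\Psi_AW$ vectors attached to each $t\in\Lambda_A$. Let $t_\alpha$ be the instant of $k_\alpha$. Since $V(\xi)\cap W$ is a step function, $|k_\alpha(t)|\le C/(1+|t-t_\alpha|)$. The canonical dual frame $(k_\alpha^*)$ satisfies $0\le\langle k_\alpha,k_\alpha^*\rangle\le1$.

Let $\chi$ be multiplication by the indicator of $[-R,R]$. Then
\[
2R\int\dim(V(\xi)\cap W)\,d\xi=\operatorname{tr}(P\chi P)=\sum_\alpha\langle\chi k_\alpha,k_\alpha^*\rangle .
\]
A term with $|t_\alpha|\le R$ has modulus at most $1+C(1+R-|t_\alpha|)^{-1/2}$. These terms contribute at most their number plus $O(\sqrt R)$. For the other terms,
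\[
\sum_{|t_\alpha|>R}\|\chi k_\alpha\|^2=O(\log R),\qquad
\sum_\alpha\|\chi k_\alpha^*\|^2\le C\operatorname{tr}(P\chi P)=O(R).
\]
By Cauchy--Schwarz they contribute $O(\sqrt{R\log R})$. Divide by $2R$ and let $R\to\infty$.
\end{proof}

If only the vertex rates are prescribed, the criterion reduces to the bounds of \cite{VB,Sheng}.

\begin{corollary}\label{cor:vertex}
There is a stable sampling set with vertex rates $\lambda_v\ge0$ if and only if
\[
\sum_{v\in\Theta}\lambda_v\ge B-\int\operatorname{rank}\mathbf U(\mathcal V\setminus\Theta,\mathcal I_\xi)\,d\xi
\qquad\text{for all }\Theta\subseteq\mathcal V .
\]
\end{corollary}

\begin{proof}
This is \eqref{eq:main} for the space $W=\C^\Theta$ of graph signals supported on $\Theta$. Conversely, take $\rho_{\{v\}}=\lambda_v$ and all other rates zero. Enlarging $W$ to the smallest coordinate subspace containing it leaves the right side of \eqref{eq:main} unchanged, so coordinate subspaces suffice.
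\end{proof}

At the other extreme, one may wish to wake the network as seldom as possible. Product schemes use the rate $\mu(\bigcup_i\F_i)$, which can be much larger than necessary.

\begin{corollary}\label{cor:instants}
Every stable sampling set has rate of instants at least $\max_i\mu(\F_i)$. Equality is attained by a critical sampling set that uses only $B_{\mathcal G}$ vertices.
\end{corollary}

\begin{proof}
For the lower bound take $W=\spn\{\uu_i\}$. For attainment, reorder the eigenvectors so that $\mu_i=\mu(\F_i)$ is nonincreasing, and put $\mu_{N+1}=0$. Reorder the vertices so that all leading principal minors of $\mathbf U$ are nonzero. Give $A_s=\{1,\dots,s\}$ the rate $\mu_s-\mu_{s+1}$.

For a subspace $W$, put $W_s=W\cap\spn\{\uu_1,\dots,\uu_s\}$ and $\delta_s=\dim W_s-\dim W_{s-1}$. Considering the last nonzero coordinate in the eigenbasis shows that $\dim(V(\xi)\cap W)\le\sum_{s\in\mathcal I_\xi}\delta_s$. Hence the left side of \eqref{eq:main} is at most
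\[
\sum_s\mu_s\delta_s=\sum_s(\mu_s-\mu_{s+1})\dim W_s .
\]
Since $\Psi_{A_s}$ is injective on $W_s$, \eqref{eq:main} holds. The total rate is $B$ and the rate of instants is $\mu_1$.
\end{proof}

\subsection{Interpolation of vector polynomials}\label{sec:poly}

Periodic sampling leads to interpolation of vector polynomials with restricted coefficients. For later use, we allow the readings to depend on a parameter and the points to come in clusters of any prescribed shape.

\begin{definition}\label{df:problem}
An \emph{interpolation problem} $\D$ consists of a finite-dimensional complex space $E$, a finite sequence of subspaces $V_0,V_1,\dots\subseteq E$, and a finite list of \emph{readouts}. A readout is a linear map $H_b(y):E\to\C^{r_b}$ that depends polynomially on $y\in\C$. Put
\[
h_b(W)=\max_y\dim H_b(y)W,\qquad
\sigma(W)=\sum_bh_b(W)-\sum_n\dim(V_n\cap W).
\]
The problem is \emph{admissible} if $\sigma(W)\ge0$ for all subspaces $W\subseteq E$.

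Let $\Pol_Q(\D)$ be the space of polynomials $f(z)=\sum_qv_qz^q$ with $v_q\in V_{\lfloor q/Q\rfloor}$. The problem is \emph{solvable} if, for every finite nonempty $\Omega\subset\C\setminus\{0\}$, there are $y_b,z_b\in\C$ such that
\begin{equation}\label{eq:eval}
f\longmapsto\big(H_b(y_b)f(z_b\omega)\big)_{b,\ \omega\in\Omega}
\end{equation}
is injective on $\Pol_{|\Omega|}(\D)$.
\end{definition}

For fixed $\Omega$, the successful parameters $(y_b,z_b)$ form a Zariski open set. They can therefore be chosen on the unit circle, and two solvable problems with the same index set of readouts have common successful parameters.

For a positive integer $L$, let $L\D$ be the problem in which each $V_n$ is repeated $L$ times consecutively and each readout is repeated $L$ times.

\begin{theorem}\label{thm:poly}
If $\D$ is admissible and $\dim E\le D$, then $L_D\D$ is solvable, where $L_D=1!\,2!\cdots D!$.
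\end{theorem}

\begin{proof}
We use induction on $D$ and, for fixed $D$, on the number of readouts. The case $D=0$ is trivial. We may replace $E$ by $\sum_nV_n$. If there is no readout, admissibility then gives $E=0$. So assume there is one.

\emph{Splitting.} Suppose that a problem with $\dim E\le D$ is admissible and that $\sigma(W)=0$ for some $W\ne0,E$. We claim that its $L_{D-1}$-fold multiple is solvable.

The restricted problem on $W$ has the subspaces $V_n\cap W$ and the readouts $H_b(y)|_W$. It is admissible. For the quotient problem on $E/W$, take the subspaces $(V_n+W)/W$ and the readouts $P_b(y)H_b(y)$. Here $P_b(y)$ is a polynomial matrix whose kernel is $H_b(y)W$ for all but finitely many $y$. Such a matrix is obtained by working over $\C(y)$ and clearing denominators. For $W'\supseteq W$, the quotient problem assigns to $W'/W$ the value $\sigma(W')-\sigma(W)\ge0$, so it too is admissible.

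By induction, the $L_{D-1}$-fold multiples of both problems are solvable. Choose common parameters. A polynomial in the kernel of \eqref{eq:eval} vanishes modulo $W$ by the quotient problem, and then vanishes by the restricted problem. This proves the claim.

\emph{Removing a readout.} Choose a readout $b$ and a value $y_0$ such that $H=H_b(y_0)$ has rank $h_b(E)$. Put
\[
U_n=H\Big(\sum_{n'<n}V_{n'}\Big),\qquad V_n'=\{v\in V_n:Hv\in U_n\}.
\]
Let $\D'$ have the subspaces $V_n'$ and all readouts except $b$, and let $\sigma'$ be its function. Since $\dim V_n-\dim V_n'=\dim U_{n+1}-\dim U_n$ and $V_n'\subseteq V_n$, we have
\begin{equation}\label{eq:slack}
\sigma'(E)=\sigma(E),\qquad \sigma(W)-\sigma'(W)\le h_b(W)\le D .
\end{equation}
For $0\le l\le L$, form $\D_{l,L}$ from $L\D$ by replacing the first $l$ copies of each $V_n$ by $V_n'$ and deleting $l$ copies of the readout $b$. Its function is $(L-l)\sigma+l\sigma'$. We claim that
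\begin{equation}\label{eq:peel}
\D_{l,L}\text{ solvable}\quad\Longrightarrow\quad L\D\text{ solvable}.
\end{equation}

Fix $\Omega$ with $|\Omega|=Q$. Let $Z$ be a union of $l$ disjoint nonzero dilates of $\Omega$, and let $\Ker$ consist of the $f\in\Pol_Q(L\D)$ such that $Hf$ vanishes on $Z$. Suppose that $f\in\Ker$ has highest term $vz^{nLQ+q}$ with $0\le q<lQ$. Modulo $U_n$, the polynomial $Hf$ is $z^{nLQ}$ times a polynomial of degree less than $lQ$. The latter vanishes at the $lQ$ points of $Z$, so it is zero. Thus $v\in V_n'$. It follows that the highest term of every $f\in\Ker$ lies in $\Pol_Q(\D_{l,L})$.

Choose a basis $(f_i)$ of $\Ker$ whose highest terms are linearly independent. The polynomials $\varepsilon^{\deg f_i}f_i(z/\varepsilon)$ form a basis of the space of $f\in\Pol_Q(L\D)$ such that $Hf$ vanishes on $\varepsilon Z$. As $\varepsilon\to0$, they converge to the highest terms. Give the remaining readouts parameters that are successful for $\D_{l,L}$. They are injective on the span of the highest terms, hence on this space for small $\varepsilon\ne0$. Placing the $l$ deleted copies of $b$ on $\varepsilon Z$, with parameter $y_0$, proves \eqref{eq:peel}.

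\emph{Conclusion.} If $\D'$ is admissible, then $\D_{L_D,L_D}=L_D\D'$ is solvable by induction on the number of readouts, and \eqref{eq:peel} finishes the proof.

Otherwise, let $\vartheta\in[0,1)$ be the minimum of $\sigma(W)/(\sigma(W)-\sigma'(W))$ over all $W$ with $\sigma'(W)<0$. By \eqref{eq:slack}, $l=\vartheta D!$ is an integer, and a minimizing $W$ is neither $0$ nor $E$. The problem $\D_{l,D!}$ is admissible and its function vanishes at this $W$. By splitting,
\[
L_{D-1}\D_{l,D!}=\D_{lL_{D-1},\,L_D}
\]
is solvable. Now \eqref{eq:peel} applies again.
\end{proof}

\subsection{Sampling scheme for CTVGS}\label{sec:scheme}

If the band lengths and rates are commensurable, Theorem~\ref{thm:poly} yields a periodic scheme. In general, we sample periodically and leave a narrow remainder, which is a problem of the same kind with one fewer rationally independent parameter. This induction requires arbitrary linear readings.

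\begin{definition}\label{df:system}
A \emph{shape} is a list of integers $d_1,\dots,d_K\ge0$ and $r_1,\dots,r_J\ge1$, with $K,J\ge1$. Let $E=\bigoplus_kE_k$ with $E_k=\C^{d_k}$, and put $D=\dim E$. A \emph{system} $H$ is a list of linear maps $H_j:E\to\C^{r_j}$. A \emph{weight} is a vector $x=(a_1,\dots,a_K;\rho_1,\dots,\rho_J)$ with positive entries. The system is \emph{balanced at $x$} if $\sum_ka_kd_k=\sum_j\rho_jr_j$ and
\begin{equation}\label{eq:bal}
\sum_ka_k\dim W_k\le\sum_j\rho_j\dim H_jW
\qquad\text{for all }W=\textstyle\bigoplus_kW_k,\ W_k\subseteq E_k .
\end{equation}
\end{definition}

Put $c_0=0$ and $c_k=a_1+\dots+a_k$. Let $PW_x$ be the space of $f=(f_k)\in L^2(\R;E)$ such that $f_k$ has spectrum in $[c_{k-1},c_k)$. A \emph{schedule} for $x$ consists of real sequences $\Lambda_j$, with repetitions allowed, such that each bounded interval $I$ contains $\rho_j\mu(I)+O(1)$ points of $\Lambda_j$. It is \emph{$C$-good} if it has at most $C$ points in each unit interval and the operator
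\[
PW_x\longrightarrow\bigoplus_j\ell^2(\Lambda_j;\C^{r_j}),\qquad f\longmapsto\big(H_jf(t)\big)_{j,\ t\in\Lambda_j},
\]
is invertible, with inverse of norm at most $C$.

\begin{theorem}\label{thm:system}
Fix a shape and a weight $x$. Let $Y$ be the smallest subspace of $\R^{K+J}$ that contains $x$ and is spanned by rational vectors. There is a bounded neighborhood $\mathcal O$ of $x$ in $Y$ with the following property. For every system balanced at $x$, there is $C$ such that every $x'\in\mathcal O$ has a $C$-good schedule.
\end{theorem}

We assume $\sum a_kd_k=\sum\rho_jr_j$, since otherwise there is nothing to prove. Consider the finitely many linear forms
\[
\sum_j\rho_jr_j'-\sum_ka_kd_k',\qquad r_j'\in\{0,\dots,r_j\},\quad d_k'\in\{0,\dots,d_k\}.
\]
Let $\mathcal C$ be the set of weights in $Y$ at which each form has the same sign (positive, zero or negative) as at $x$. A form vanishing at $x$ vanishes on $Y$, so $\mathcal C$ is an open convex cone in $Y$. For any system of this shape, \eqref{eq:bal} holds either throughout $\mathcal C$ or nowhere in $\mathcal C$. The same is true for polynomial families $H_j(y)$, with $\max_y\dim H_j(y)W$ in place of $\dim H_jW$.

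Let $\Gamma=Y\cap L_D\Z^{K+J}$, a lattice in $Y$. To $m=(a;\rho)\in\Gamma\cap\mathcal C$ associate the interpolation problem $\D(H,m)$, with $V_n=E_k$ for $c_{k-1}\le n<c_k$ and with $\rho_j$ copies of each readout $H_j$. We write $j(b)$ for the type of its readout $b$. Every subspace $W$ contains $\bigoplus_k(W\cap E_k)$, so \eqref{eq:bal} makes $\D(H,m/L_D)$ admissible. Thus Theorem~\ref{thm:poly} gives
\begin{equation}\label{eq:solv}
\eqref{eq:bal}\quad\Longrightarrow\quad\D(H,m)\text{ is solvable},
\end{equation}
also for polynomial families.

The first lemma shows that sampling times may be moved by an amount independent of the system. It uses a minimal-norm normalization from invariant theory \cite{KempfNess,King}.

\begin{lemma}\label{lem:tol}
Suppose that Theorem~\ref{thm:system} holds for a given shape and weight $x$. Then there is $\eta>0$, depending only on this shape and weight, such that the schedules can be chosen to remain $C$-good when each point is moved by at most $\eta$. The constant $C$ may depend on the system.
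\end{lemma}

\begin{proof}
By \eqref{eq:PP}, the schedules of one balanced system work for all nearby systems and all sufficiently small moves, uniformly over $x'\in\mathcal O$. Changes of basis in the spaces $E_k$ and $\C^{r_j}$ affect only $C$. It therefore suffices to find a compact set of balanced systems to which every balanced system can be brought by such changes.

Fix $m=(a;\rho)\in\Gamma\cap\mathcal C$ and put $B_m=\sum a_kd_k>0$. Let $G$ be the group of tuples of invertible matrices $(g_k;h_j)$ such that
\[
\prod_k|\det g_k|^{a_k}\prod_j|\det h_j|^{\rho_j}=1 .
\]
It acts by $H_j\mapsto h_jH_j\bigoplus_kg_k$. Define the compact set
\[
\mathcal K=\{H:\ \|H\|\le2,\ \|g\cdot H\|\ge1\text{ for all }g\in G\}.
\]

Let $H$ be balanced. By \eqref{eq:solv} with $\Omega=\{1\}$, there are points $z_b$ at which the square matrix \eqref{eq:eval} is invertible. At these fixed points, its determinant is a homogeneous polynomial of degree $B_m$ in the system, and its modulus is $G$-invariant. Hence $\inf_G\|g\cdot H\|>0$. A scalar multiple of some $g\cdot H$ therefore lies in $\mathcal K$.

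Conversely, suppose that $H$ violates \eqref{eq:bal} at $m$ and $W$ by an amount $\gamma>0$. For $\lambda>1$, let $g_k$ multiply $W_k$ by $\lambda$ and let $h_j$ multiply $H_jW$ by $1/\lambda$, both acting as the identity on the orthogonal complements. The transformed systems stay bounded as $\lambda\to\infty$, and the product of determinants is $\lambda^\gamma$. Multiplying all $g_k$ by $\lambda^{-\gamma/B_m}$ gives elements of $G$ that send $H$ to zero in the limit. So $H\notin\mathcal K$, and every system in $\mathcal K$ is balanced.
\end{proof}

Next we describe the remainder. Fix $m=(a;\rho)\in\Gamma\cap\mathcal C$, with band edges $c_k$. Let $\Pol^0$ be the space of $E$-valued polynomials $p=(p_k)$ such that $p_k$ has exponents in $[c_{k-1},c_k)$. For $1\le\kappa\le K$, define $\Pol^\kappa$ by allowing $p_k$ the exponents in
\[
[c_{k-1},c_k)\ \ (k<\kappa),\qquad[c_{k-1},c_k]\ \ (k=\kappa),\qquad(c_{k-1},c_k]\ \ (k>\kappa).
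\]
Then $\dim\Pol^0=B_m$ and $\dim\Pol^\kappa=B_m+d_\kappa$.

These spaces arise when the edges are shifted by numbers $0=\gamma_0<\gamma_1<\dots<\gamma_K<1$. For $\theta\in[0,1)$, allow $p_k$ the integer exponents $n$ with
\begin{equation}\label{eq:fiber}
c_{k-1}+\gamma_{k-1}\le n+\theta<c_k+\gamma_k .
\end{equation}
The resulting space is $\Pol^\kappa$ if $\gamma_{\kappa-1}\le\theta<\gamma_\kappa$, and $\Pol^0$ if $\theta\ge\gamma_K$.

\begin{lemma}\label{lem:rem}
Let $H$ be balanced at $m$. There are points $z_b$ on the unit circle, one for each readout of $\D(H,m)$, with the following properties.
\begin{enumerate}
\item[(i)] The map $Mp=(H_{j(b)}p(z_b))_b$ sends each of $\Pol^0,\dots,\Pol^K$ onto $\C^{B_m}$. In particular, its kernel $\Ker_\kappa$ in $\Pol^\kappa$ has dimension $d_\kappa$ for $\kappa\ge1$.
\item[(ii)] On the external direct sum $\bigoplus_{\kappa=1}^K\Ker_\kappa$, the polynomial families
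\[
\tilde H_j(y)(p^1,\dots,p^K)=H_j\sum_\kappa p^\kappa(y)
\]
satisfy \eqref{eq:bal} at $m$, with ranks maximized over $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q>c_K$. Let $\Omega$ consist of the $Q$-th roots of unity and one further point $\omega_0\ne0$. By \eqref{eq:solv}, there are $\zeta_b$ on the unit circle such that evaluation at the points $\zeta_b\Omega$ is injective on $\Pol_{Q+1}(\D(H,m))$. The dimensions agree, so it is bijective. Put $z_b=\zeta_b^Q$.

Write $f(z)=\sum_{q=0}^{Q-1}z^qp_q(z^Q)$. The restrictions on $p_q$ are \eqref{eq:fiber} with $\gamma_k=c_k/Q$ and $\theta=q/Q$. Thus $p_q$ ranges over $\Pol^\kappa$ for exactly $a_\kappa$ values of $q$, and over $\Pol^0$ for the remaining $Q-c_K$ values.

By a discrete Fourier transform, the readings at $\zeta_b$ times the roots of unity are equivalent to the vectors $Mp_0,\dots,Mp_{Q-1}$. These readings can be prescribed freely, which proves (i).

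For (ii), take subspaces $W_\kappa\subseteq\Ker_\kappa$ and put $W=\bigoplus W_\kappa$. Restrict $p_q$ to $W_\kappa$ when it ranges over $\Pol^\kappa$ with $\kappa\ge1$, and to zero otherwise. This defines a space of polynomials $f$ of dimension $\sum a_\kappa\dim W_\kappa$ on which all the readings just considered vanish. The readings $H_{j(b)}f(\zeta_b\omega_0)$ must be injective on it. The $b$-th one lies in $\tilde H_{j(b)}((\zeta_b\omega_0)^Q)W$. Comparing dimensions gives (ii).
\end{proof}

We now prove Theorem~\ref{thm:system} by induction on $s=\dim Y$, for all shapes at once. We use the folding formula
\begin{equation}\label{eq:fold}
f(t)=\int_0^1\e(\theta t)\,p_\theta(\e(t))\,d\theta,\qquad
p_\theta(z)=\sum_n\hat f(n+\theta)z^n .
\end{equation}
With the Euclidean norm on coefficients, $\|f\|^2=\int_0^1\|p_\theta\|^2d\theta$. If $z_b=\e(\tau_b)$, the samples of $H_{j(b)}f$ on $\tau_b+\Z$ are the Fourier coefficients of $\theta\mapsto\e(\theta\tau_b)H_{j(b)}p_\theta(z_b)$. Sampling on all these cosets is therefore unitarily equivalent to applying $M$ to each $p_\theta$.

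If $s=1$, then $x$ is a multiple of some $m\in\Gamma\cap\mathcal C$. For $f\in PW_m$, every $p_\theta$ ranges over $\Pol^0$, on which $M$ is invertible. The cosets form a good schedule, and dilation gives the result near $x$. From now on let $s\ge2$.

\subsubsection{Sampling}

We first make the choices that do not depend on the system. Choose a rational hyperplane $Y'\subset Y$ that meets $\mathcal C$. By minimality of $Y$, we have $x\notin Y'$. Choose a basis $m^1,\dots,m^{s-1}$ of $Y'$ in $\Gamma\cap\mathcal C$, and put $\epsilon(u)=\sum_iu_im^i$ for $u\in(0,\infty)^{s-1}$.

Define a new shape with the same $d_k$. It has one readout $(i,b)$, with $r_{j(b)}$ outputs, for each $i$ and each readout $b$ of the interpolation problem of weight $m^i$. Let $\tilde x(u)$ be the weight for this shape that has the band lengths of $\epsilon(u)$ and gives $(i,b)$ the rate $u_i$.

Fix $u^0$ with rationally independent positive entries. The smallest rational subspace containing $\tilde x(u^0)$ is the image of the linear map $\tilde x$, which has dimension $s-1$. The induction hypothesis and Lemma~\ref{lem:tol} give a bounded open neighborhood $\mathcal U\subset(0,\infty)^{s-1}$ of $u^0$ and a tolerance $\eta$. Both are valid for all systems balanced at $\tilde x(u^0)$. Fix $\delta\in(0,\eta]$ so small that the band lengths of $\delta\epsilon(u)$ sum to less than one for all $u\in\mathcal U$.

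By Kronecker's theorem, every half-line $\{Tx:T\ge T_0\}$ is dense in $Y/\Gamma$. It therefore meets the image of the open set $\delta\epsilon(\mathcal U)+(-1,1)x$. Consequently, there are arbitrarily large $T$ such that
\begin{equation}\label{eq:kron}
Tx=m+\delta\epsilon(u^1)\qquad\text{for some }m\in\Gamma,\ u^1\in\mathcal U .
\end{equation}
Fix $T$ large enough that $m\in\mathcal C$. Note that $m\notin Y'$.

Now let $H$ be balanced at $x$, and hence at $m$. Lemma~\ref{lem:rem} gives points $z_b=\e(\tau_b)$ and families $\tilde H_j(y)$ of the original shape. These families satisfy \eqref{eq:bal} at $m$, hence at each $m^i$.

Apply \eqref{eq:solv} to them at $m^i$, with $\Omega=\{1\}$. We obtain parameters $y_{i,b}=\e(\tau_{i,b})$ for which \eqref{eq:eval} is injective. Restricting it to polynomials with coefficients in subspaces $W_\kappa\subseteq\Ker_\kappa$ gives
\[
\sum_\kappa a_\kappa(m^i)\dim W_\kappa\le\sum_b\dim\tilde H_{j(b)}(y_{i,b})W,\qquad W=\textstyle\bigoplus W_\kappa .
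\]
Multiply by $u_i^0$ and sum over $i$. This shows that the constant maps $\tilde H_{j(b)}(y_{i,b})$ form a system $\tilde H$ of the new shape that is balanced at $\tilde x(u^0)$.

For $u\in\mathcal U$, take the schedule for $\tilde H$ and $\tilde x(u)$ supplied by Lemma~\ref{lem:tol}, and dilate time by $1/\delta$. The result is a schedule for $\delta\tilde x(u)$ that tolerates moves of size $\eta/\delta\ge1$. Move each point of its sequence $(i,b)$ to a nearest point of $\tau_{i,b}+\Z$, and call the new sequence $\Lambda_{i,b}$. This schedule is $C$-good for $\tilde H$, with $C$ independent of $u$.

For the weight $m+\delta\epsilon(u)$, we take two families of samples:
\begin{enumerate}
\item[(a)] $H_{j(b)}f$ on $\tau_b+\Z$, for each readout $b$ of $\D(H,m)$;
\item[(b)] $H_{j(b)}f$ on $\Lambda_{i,b}$, for each $(i,b)$.
\end{enumerate}
Together they form a schedule with exactly the rates of $m+\delta\epsilon(u)$.

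\subsubsection{Recovery}

Let $f\in PW_{m+\delta\epsilon(u)}$, and let $\gamma_k$ be the band edges of $\delta\epsilon(u)$. The polynomials $p_\theta$ in \eqref{eq:fold} range over the spaces \eqref{eq:fiber}. By Lemma~\ref{lem:rem}(i), the sampling operator (a) is onto and has a right inverse bounded independently of $u$.

Its kernel consists of the $f$ such that $p_\theta\in\Ker_\kappa$ for $\theta\in[\gamma_{\kappa-1},\gamma_\kappa)$ and $p_\theta=0$ for $\theta\ge\gamma_K$. For such $f$ define
\[
g_\kappa(t)=\int_{\gamma_{\kappa-1}}^{\gamma_\kappa}\e(\theta t)\,p_\theta\,d\theta\ \in\ \Ker_\kappa .
\]
The map $f\mapsto g=(g_\kappa)$ is unitary from the kernel onto $PW_{\delta\tilde x(u)}$, and \eqref{eq:fold} gives
\[
H_jf(t)=\tilde H_j(\e(t))\,g(t).
\]
On $\Lambda_{i,b}$ we have $\e(t)=y_{i,b}$. So, on the kernel of (a), the samples (b) are precisely the samples of $g$ for the good schedule of $\tilde H$.

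Given arbitrary square-summable data, first match the data (a) with the right inverse. Then correct the data (b) with the unique suitable element of the kernel. This inverts the full sampling operator. By \eqref{eq:PP}, the inverse is bounded independently of $u$.

Finally, since $m\notin Y'$, \eqref{eq:kron} shows that
\[
\mathcal O=\{\lambda(m+\delta\epsilon(u)):\ u\in\mathcal U,\ |\lambda T-1|<1/2\}
\]
is a neighborhood of $x$ in $Y$. It does not depend on $H$. Dilating the schedules completes the proof of Theorem~\ref{thm:system}. \qed

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let $\sigma(W)\ge0$ be the right side of \eqref{eq:main} minus the left side. For each fixed subspace $W'$, the function $W\mapsto\dim(W\cap W')$ is supermodular. Hence $\sigma$ is submodular, its zeros are closed under sums, and there is a largest zero $W_0$.

If $W_0\ne\C^N$, choose a line $\ell\not\subseteq W_0$. Enlarge the spectrum by setting $V(\xi)=\ell$ on a new interval of length $\min_{W\supseteq\ell}\sigma(W)>0$. Then \eqref{eq:main} still holds and $W_0$ grows. After at most $N$ steps, $\sigma(\C^N)=0$. Stability for the enlarged space implies stability for $\BL$. No enlargement occurs if the total rate is $B$.

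After a modulation, $V$ takes constant values $V_1,\dots,V_K$ on consecutive intervals starting at zero and vanishes elsewhere. Some $V_k$ may be zero. Take $E_k=V_k$, and for each $A$ with $\rho_A>0$ take the map $H_A(v_1,\dots,v_K)=\Psi_A\sum_kv_k$. Applying \eqref{eq:main} to $\sum_kW_k$ shows that this system is balanced. The map $f\mapsto\sum_kf_k$ identifies $PW_x$ with the signal space.

Theorem~\ref{thm:system} and Lemma~\ref{lem:tol} give a $C$-good schedule with some tolerance $\eta\le1$. We may take $C$ to be an integer. Partition $\R$ into half-open intervals of length $\eta$. If $T_s\le\eta/C$, the points of the schedule in each interval can be moved to distinct points of $T_s\Z$ in that interval. The sequences $\Lambda_A$ are now disjoint, and $\Sa=\bigcup_A(A\times\Lambda_A)$ has all the stated properties.
\end{proof}

\subsection{Nested sampling of band-pass CTVGS}

Call a sampling set \emph{nested} if vertex $v+1$ is read only at instants when vertex $v$ is read. Its profile is determined by its vertex rates $\lambda_1\ge\dots\ge\lambda_N\ge0$. Consider the band-pass spectra
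\begin{equation}\label{eq:bp}
\F_i=[\alpha_i,\beta_i],\qquad\alpha_1\ge\dots\ge\alpha_N,\quad\beta_1\ge\dots\ge\beta_N,\quad\alpha_i\le\beta_i .
\end{equation}
For example, the positive frequencies of a spectral band of the joint Laplacian $-\partial_t^2+\mathbf L_{\mathcal G}$ have this form.

\begin{theorem}\label{thm:horn}
Assume \eqref{eq:bp}, and let $\lambda_1\ge\dots\ge\lambda_N\ge0$. If there is a nested critical sampling set with vertex rates $\lambda$, then there are $N\times N$ Hermitian matrices with spectra $\alpha$, $\lambda$ and $\beta$ such that
\[
M_\alpha+M_\lambda=M_\beta .
\]
For almost every choice of positive edge weights on the complete graph, the converse holds for all such $\alpha$, $\beta$ and $\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:horn}. By the solution of Horn's problem \cite{Klyachko,KT}, the feasible nested rates on these graphs are exactly the nonnegative solutions of Horn's inequalities and the trace identity $\sum\lambda_v=B$.

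\section{Critical Sampling and Reconstruction of DTVGS}\label{sec:d}

For a DTVGS, the \emph{ratio} of a group $A$ is the fraction of clock ticks at which exactly $A$ is read. Stability is defined with the $\ell^2$ norm of the sequence.

\begin{corollary}
Fix the graph, the sets $\F_i$ and a vector $\rho\ge0$. For every sufficiently small $T_s$, the JBL DTVGS with period $T_s$ have a stable sampling set with ratios $T_s\rho_A$ if and only if \eqref{eq:main} holds. If also $\sum_A|A|\rho_A=B$, the sampling operator can be made an isomorphism.
\end{corollary}

\begin{proof}
For small $T_s$, the sequence determines $\X\in\BL$ and has a proportional norm. Apply Theorem~\ref{thm:main}, including (i) and (iii).
\end{proof}

\section{Example}\label{sec:ex}

Take the path on three vertices. Its eigenvectors are proportional to $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$. Let $\F_1=\F_2=[2,4]$ and $\F_3=[0,2]$, so that $B=6$. Compare the profiles
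\[
\text{I}:\ \rho_{\{1,2\}}=\rho_{\{1,3\}}=1,\ \rho_{\{1\}}=2;
\qquad\qquad
\text{II}:\ \rho_{\{1,2,3\}}=1,\ \rho_{\{1\}}=3 .
\]
Both have vertex rates $(4,1,1)$, total rate $6$ and rate of instants $4$.

The maps $\Psi_{\{1,2\}}$ and $\Psi_{\{1,3\}}$ are injective on $\spn\{\uu_1,\uu_2\}$, and $\Psi_{\{1\}}$ is injective on $\spn\{\uu_3\}$. So profile I satisfies \eqref{eq:main} and is attained by a critical sampling set.

Profile II satisfies \eqref{eq:main} for every coordinate subspace, because it has the same vertex rates. It also satisfies \eqref{eq:main} for the span of any $k$ eigenvectors, where the inequality reads $2k\le k+3$. However, take
\[
W=\spn\{(0,1,2)\}\subset\spn\{\uu_1,\uu_2\}.
\]
Signals with values in $W$ have bandwidth $2$ and vanish at vertex $1$. Profile II observes them at rate $1$. Hence no choice of instants makes this profile stable. Since profile II is nested, Theorem~\ref{thm:horn} also excludes it, through Weyl's inequality $\beta_2\le\alpha_1+\lambda_2$.

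\section{Conclusion}\label{sec:con}

For joint spectra made of finitely many intervals, the subspace inequalities \eqref{eq:main} describe exactly the rates at which groups of vertices can be read for stable reconstruction. All these rates are attained by point samples, and without redundancy when the total rate is the joint bandwidth.

The proof gives no useful bound on noise amplification or on the clock period required in Section~\ref{sec:d}. It does not cover finite sequences of a prescribed length, or spaces $V(\xi)$ that vary continuously with frequency. These questions remain for further work.

\appendix
\section{Proof of Theorem~\ref{thm:horn}}\label{app:horn}

For a complete flag $\mathcal E$ in $\C^N$ and a nonincreasing vector $\gamma\in\R^N$, put
\[
\deg_{\mathcal E,\gamma}W=\sum_i\gamma_i\big(\dim(W\cap\mathcal E_i)-\dim(W\cap\mathcal E_{i-1})\big).
\]
Given three such vectors whose entries have total sum zero, call a triple of flags \emph{semistable} if the sum of the three degrees is at most zero for every $W$. We use Klyachko's theorem \cite{Klyachko} in the following form; see also \cite{Fulton}. If some triple is semistable, there are Hermitian matrices with the three given spectra and sum zero. Conversely, if such matrices exist, every triple in general position is semistable. Here general position means membership in a nonempty Zariski open $GL_N$-invariant set that does not depend on the three vectors.

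\emph{Reduction to three flags.} Define
\[
\mathcal B_i=\spn\{\uu_1,\dots,\uu_i\},\quad
\mathcal A_i=\spn\{\uu_{N-i+1},\dots,\uu_N\},\quad
\mathcal E_i=\C^{\{N-i+1,\dots,N\}},
\]
and write $\gamma^*=(-\gamma_N,\dots,-\gamma_1)$. The nested profile is $\rho_{\{1,\dots,s\}}=\lambda_s-\lambda_{s+1}$, with $\lambda_{N+1}=0$. Summation by parts shows that the right side of \eqref{eq:main} is $-\deg_{\mathcal E,\lambda^*}W$.

Every $W$ has a basis $(w_l)$ adapted to both $\mathcal A$ and $\mathcal B$. Let $p_l$ and $q_l$ be the first and last indices of the nonzero coordinates of $w_l$ in the eigenbasis. Each $V(\xi)$ is the intersection of a member of $\mathcal A$ and a member of $\mathcal B$. Thus $V(\xi)\cap W$ is spanned by the $w_l$ with $\alpha_{p_l}\le\xi\le\beta_{q_l}$, and
\[
\int\dim(V(\xi)\cap W)\,d\xi=\sum_l(\beta_{q_l}-\alpha_{p_l})_+,\qquad
\deg_{\mathcal B,\beta}W+\deg_{\mathcal A,\alpha^*}W=\sum_l(\beta_{q_l}-\alpha_{p_l}).
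\]

Suppose that $\sum\lambda_v=B$. These formulas show that \eqref{eq:main} implies semistability of $(\mathcal B,\mathcal A,\mathcal E)$ for $(\beta,\alpha^*,\lambda^*)$. Conversely, apply semistability to the span of those $w_l$ with $\beta_{q_l}>\alpha_{p_l}$. Since the right side of \eqref{eq:main} is monotone in $W$, we obtain \eqref{eq:main}. In view of Theorem~\ref{thm:main} and Klyachko's theorem, it remains to show that this triple is in general position for almost all edge weights.

\emph{General position.} We may assume $N\ge2$. Let $O_1$ be the set of real orthogonal matrices whose first column is $\mathbf 1/\sqrt N$. Multiplication by $\mathbf U^T$ turns $\mathcal B$ and $\mathcal A$ into the standard flag and its opposite. The flags that complete this pair to a triple in general position form a nonempty Zariski open set $\mathcal Z$, invariant under invertible diagonal matrices. We need $\mathbf U^T\mathcal E\in\mathcal Z$.

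The failure of this condition defines an algebraic subset of $O_1\cong O(N-1)$, invariant under sign changes of the last $N-1$ columns. It is therefore null unless it is all of $O_1$. Laplacians with positive weights form an open set of symmetric matrices annihilating $\mathbf 1$, so almost all of them have their eigenbasis outside such a null set. Hence one successful $\mathbf U\in O_1$ suffices.

We show that the map $(\Delta,\mathbf U)\mapsto\Delta\mathbf U^T\mathcal E$, with $\Delta$ positive diagonal and $\mathbf U\in O_1$, is a submersion into the real flag manifold at some point. Its image then meets $\mathcal Z$, and diagonal invariance finishes the proof.

At $(I,\mathbf U)$, transport the tangent space by $\mathbf U$ and identify it with the strictly upper triangular matrices. The image of the differential consists of the strictly upper triangular parts of
\[
Z+\sum_i\delta_i\uu_i\uu_i^T,\qquad Z^T=-Z,\quad Z\mathbf 1=0,\quad\delta_i\in\R .
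\]
The matrices $Z$ give exactly the common kernel of the $N-1$ functionals $\phi_k(Z)=\sum_{v\le k<w}Z_{vw}$. For $i\ge2$,
\[
\phi_k(\uu_i\uu_i^T)=-\Big(\sum_{v\le k}\uu_i(v)\Big)^2 .
\]
Take $\uu_i$ proportional to $(1,\dots,1,-(i-1),0,\dots,0)$, with $i-1$ initial ones. The last expression then vanishes for $k\ge i$ and is nonzero for $k=i-1$. These values form an invertible triangular matrix, so the differential is onto. \qed

\begin{thebibliography}{99}
\small
\bibitem{Grassi} F. Grassi, A. Loukas, N. Perraudin, B. Ricaud, A time-vertex signal processing framework: scalable processing and meaningful representations for time-series on graphs, IEEE Trans. Signal Process. 66 (2018) 817--829.
\bibitem{JiTay} F. Ji, W. P. Tay, A Hilbert space theory of generalized graph signal processing, IEEE Trans. Signal Process. 67 (2019) 6188--6203.
\bibitem{Ortiz} G. Ortiz-Jim\'enez, M. Coutino, S. P. Chepuri, G. Leus, Sampling and reconstruction of signals on product graphs, Proc. IEEE GlobalSIP, 2018.
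\bibitem{Yu} J. Yu, X. Xie, H. Feng, B. Hu, On critical sampling of time-vertex graph signals, Proc. IEEE GlobalSIP, 2019; arXiv:1909.02692.
\bibitem{Ji} F. Ji, H. Feng, H. Sheng, W. P. Tay, Sampling theory of bandlimited continuous-time graph signals, arXiv:2010.09952.
\bibitem{Sheng} H. Sheng, H. Feng, J. Yu, F. Ji, B. Hu, Sampling theory of jointly bandlimited time-vertex graph signals, arXiv:2508.21412.
\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37--52.
\bibitem{VB} R. Venkataramani, Y. Bresler, Multiple-input multiple-output sampling: necessary density conditions, IEEE Trans. Inform. Theory 50 (2004) 1754--1768.
\bibitem{VB2} R. Venkataramani, Y. Bresler, Sampling theorems for uniform and periodic nonuniform MIMO sampling of multiband signals, IEEE Trans. Signal Process. 51 (2003) 3152--3163.
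\bibitem{LinCheng} C. Lin, D. Cheng, Multiband signal reconstruction under flexible MIMO sampling with error and stability analysis, arXiv:2612.43445.
\bibitem{KN} G. Kozma, S. Nitzan, Combining Riesz bases, Invent. Math. 199 (2015) 267--285.
\bibitem{PRW} G. Pfander, S. Revay, D. Walnut, Exponential bases for partitions of intervals, Appl. Comput. Harmon. Anal. 68 (2024) 101607.
\bibitem{LeeWalnut} D. G. Lee, D. Walnut, Unions of multiple exponential Riesz bases, arXiv:2612.32723.
\bibitem{King} A. D. King, Moduli of representations of finite dimensional algebras, Quart. J. Math. Oxford 45 (1994) 515--530.
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, T. Tao, The Brascamp--Lieb inequalities: finiteness, structure and extremals, Geom. Funct. Anal. 17 (2008) 1343--1415.
\bibitem{DW} H. Derksen, J. Weyman, Semi-invariants of quivers and saturation for Littlewood--Richardson coefficients, J. Amer. Math. Soc. 13 (2000) 467--479.
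\bibitem{GK} V. Guruswami, S. Kopparty, Explicit subspace designs, Combinatorica 36 (2016) 161--185.
\bibitem{BGM} J. Brakensiek, S. Gopi, V. Makam, Generic Reed--Solomon codes achieve list-decoding capacity, arXiv:2206.05256.
\bibitem{Young} R. M. Young, An Introduction to Nonharmonic Fourier Series, Academic Press, 1980.
\bibitem{NO} S. Nitzan, A. Olevskii, Revisiting Landau's density theorems for Paley--Wiener spaces, C. R. Math. Acad. Sci. Paris 350 (2012) 509--512.
\bibitem{KempfNess} G. Kempf, L. Ness, The length of vectors in representation spaces, Lecture Notes in Math. 732, Springer, 1979, 233--243.
\bibitem{Klyachko} A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, Selecta Math. 4 (1998) 419--445.
\bibitem{KT} A. Knutson, T. Tao, The honeycomb model of $GL_n(\C)$ tensor products I: proof of the saturation conjecture, J. Amer. Math. Soc. 12 (1999) 1055--1090.
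\bibitem{Fulton} W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc. 37 (2000) 209--249.
\end{thebibliography}

\end{document}
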